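# Tight Memorization Bounds for Unbiased Importance Sampling in Logistic Models with Per-Example Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Horváth, Sintorn and Singh observed that an unbiased sampler which rarely visits mislabelled examples also fits few of their labels. We determine how far this effect can go for single-sample logistic SGD with weight decay, when the last layer has a private coordinate for each mislabelled example. The other features are bounded but may be learned by any rule. Let $\kappa$ cap the importance weights, let $J$ be the resulting longest mean gap between visits, in weight-decay times, and let $P$ be the strength of a private coordinate relative to the decay. When $P$ is large compared with the gradient noise in the shared features, we prove a lower bound on the long-run fraction of wrong labels that are fit. It holds for every sampler, including adaptive ones that know which labels are wrong. In a strongly convex example with $N$ points, the optimum is $(1+o(1))\log(JP)/(J+\log(JP))$ as $P\to\infty$ with $1\le J\ll\sqrt N$, and an idealized form of their sampler attains it. For the final model, with bounded shared logits and $P$ large enough, the floor has order $\min(1,L/\kappa)$, where $L$ is the number of epochs the schedule remembers. A cosine schedule of $E$ epochs has $L\asymp E^{2/3}$ at a fixed peak step.

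## 1 Introduction

An importance sampler draws example $i$ with probability $q_i$ and multiplies its gradient by $\omega_i=1/(Nq_i)$, so the expected step of SGD does not depend on $q$. Horváth et al. (2026) found that $q$ still affects how many wrong labels a network learns. On CIFAR-10 with synthetic noise, uniform SGD fits 56–97% of the wrong labels, while their sampler, DR-IS-online, fits 8–17%. Their theory gives the share of visits that go to wrong labels, and a cap $\kappa$ on the weights. The step from fewer visits to fewer fitted labels remains a hypothesis, so it is not known how much a better score or an adaptive sampler could gain. We answer this for models in which each wrong label has a private feature on which it can be memorized.

**Why a floor exists.** While a wrong label is not fit, its logistic loss has slope at least $\frac12$ in absolute value. Unbiasedness obliges the sampler to deliver this gradient in full on average. Small weights deliver it steadily, and the label gets fit. Large weights deliver it in rare jumps, each of which fits the label until weight decay erases it. In units of the decay time, the mean wait for a jump is at most $J$, and a full jump, of height about $JP$, takes about $\log(JP)$ to erase. This suggests that a wrong label is fit for at least a fraction

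$$\Phi=\frac{\log(JP)}{J+\log(JP)}\tag{1}$$

of the time. The difficulty is to show that no adaptive mixture of weights does better, and that the rest of the network cannot cancel the jumps.

**Results.** In the model of Section 3:

- **Long run, constant step.** Every sampler fits at least $(1-o(1))\Phi$ of the wrong labels when $P\to\infty$, $J\ge1$, the decay per step tends to zero, and the strength and noise of the shared features stay bounded. In an explicit example, idealized DR-IS-online attains this value.
- **Final model.** With bounded shared logits and large $P$, every sampler fits at least $\frac14\min(1,L/\kappa)$ of the wrong labels. In the example, with small steps, a long run and large $N$, a sampler that intervenes only near the end attains this order.

**Contributions.**

1. **A floor for all unbiased samplers** (Theorem 2), with explicit error terms and no assumption on how the shared features are learned.
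2. **The exact trade-off** in a strongly convex example (Theorem 4). There, neither adaptivity nor knowledge of the wrong labels improves asymptotically on idealized DR-IS-online.
3. **The role of the horizon** (Theorem 5, Corollary 7). Under the conditions of the second result, knowing the last step removes a logarithm, and cosine annealing forces the cap to grow like $E^{2/3}$.

**Scope.** We treat the binary logistic loss and single-sample SGD without momentum. The lower bounds hold for any data in the model, subject to their conditions on $P$. Tightness is shown in one family of examples. The paper is theoretical, and its hypotheses do not cover the VGG experiments of Horváth et al.

## 2 Related Work

**Unbiased sampling.** Classical analyses choose $q$ to speed up convergence (Zhao and Zhang, 2015; Needell et al., 2016). Recent lower bounds concern the sample size needed to approximate a regularized loss (Alishahi et al., 2026) and the cost of reaching a given optimization error (Mohri et al., 2026). The closest earlier theory is that of An et al. (2021) and An and Ying (2021), who show that schemes with equal expected gradients can prefer different local minima. Byrd and Lipton (2019) study weights that change the objective, and find that their effect depends on regularization. We know of no earlier lower bound on memorization that holds over all unbiased samplers.

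**Forgetting.** Weight decay makes the parameters a moving average of past updates (Wang and Aitchison, 2025). Bordt et al. (2024) use this to explain why data seen long ago are forgotten, and our memory length $L$ comes from the same view. Maini et al. (2022) show that mislabelled examples are forgotten quickly once they are withheld. A capped unbiased sampler can never withhold an example.

**Per-example features and proof tools.** Giving each example a coordinate of its own is a standard device (Freund and Schapire, 1999). Hu et al. (2020) use it for noisy labels, and it is the idealized form of a spiky kernel (Haas et al., 2023). Our proofs use the norm recursion of the perceptron analysis, exponential drift bounds (Hajek, 1982), and the gambling method of bounding all strategies with one test function (Dubins and Savage, 1965).

## 3 Unbiased Samplers Memorize

The data are $(x_i,y_i)$ for $i\le N$, with $y_i\in\{\pm1\}$. A set $\mathcal D_{\rm corr}$ of $\varepsilon N$ labels is wrong, where $0<\varepsilon<\frac12$. The loss at margin $m$ is $\ell(m)=\log(1+e^{-m})$, and $g(m)=-\ell'(m)=1/(1+e^m)$. The *history* at step $t$ is everything that precedes the draw of the index $I_t$, and $\mathbb E_t$ conditions on it.

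**Definition 1 (Sampler with cap $\kappa$).** Let $\kappa\ge1$. At step $t$ the sampler chooses a distribution $q_t$ whose weights $\omega_{t,i}=1/(Nq_{t,i})$ are at most $\kappa$, and draws $I_t\sim q_t$. The choice may depend on the history and on $\mathcal D_{\rm corr}$.

**Assumption 1 (Last layer with private coordinates).** The logit of example $i$ at step $t$ is

$$f_t(x_i)=\langle v_t,\phi_t(x_i)\rangle+\sigma_iu_{t,i}.$$

The shared features $\phi_t$ depend arbitrarily on the history and satisfy $\|\phi_t(x_i)\|\le\mu$, with $\mu>0$. We have $\sigma_i=\sigma>0$ on $\mathcal D_{\rm corr}$, and $\sigma_i\ge0$ is arbitrary elsewhere. The last layer $w=(v,u)$ starts at zero and follows

$$w_{t+1}=(1-\eta_t\lambda)w_t-\eta_t\,\omega_{t,I_t}\nabla_w\ell\bigl(y_{I_t}f_t(x_{I_t})\bigr).$$

Here $\lambda>0$, and the decay rates $\gamma_t=\eta_t\lambda\in(0,\frac18]$ are deterministic and non-increasing.

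Thus $\phi_t$ may be the body of a network trained by any optimizer. The assumption also covers every linear or kernel model whose Gram matrix satisfies $K\succeq\operatorname{diag}(\sigma_i^2)$, for instance one with $\lambda_{\min}(K)\ge\sigma^2$. Indeed, the training logits of such a model depend on the features only through $K$, and $K-\operatorname{diag}(\sigma_i^2)$ is the Gram matrix of some vectors $\phi(x_i)$.

The margin is $m_{t,i}=h_{t,i}+a_{t,i}$, with *shared part* $h_{t,i}=y_i\langle v_t,\phi_t(x_i)\rangle$ and *memory* $a_{t,i}=y_i\sigma_iu_{t,i}$. Put

$$P=\frac{\sigma^2}{\lambda N},\qquad J=\kappa N\gamma_0,\qquad \nu=\kappa\eta_0\mu^2,\qquad V=\max(1,\nu).$$

All memories are non-negative, and for $i\in\mathcal D_{\rm corr}$,

$$a_{t+1,i}=(1-\gamma_t)a_{t,i}+\gamma_tNP\,\omega_{t,i}\,g(m_{t,i})\,\mathbf 1[I_t=i].\tag{2}$$

So $P$ is the memory at which decay balances a unit gradient. One visit adds at most $JP$ to this memory, and its gradient step on $v$ moves a shared logit by at most $\nu$.

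The *fit* at step $t$ is

$$F_t=\frac1{\varepsilon N}\sum_{i\in\mathcal D_{\rm corr}}\Pr(m_{t,i}>0).$$

We write $\overline{\Pr}$ and $\overline{\mathbb E}$ when $t$ is also drawn uniformly from $\{0,\dots,T-1\}$ and $i$ from $\mathcal D_{\rm corr}$. The time-averaged fit is $\overline F_T=\overline{\Pr}(m>0)$.

The shared part could hide a large memory by opposing it. The first result limits this for every sampler.

**Proposition 1 (The shared part cannot hide the memory).** Under Assumption 1, every sampler with cap $\kappa$ satisfies:

(i) **Mean.** For a constant step, $\overline{\mathbb E}\bigl[a\,\mathbf 1[m\le0]\bigr]\le2V/\varepsilon$.

(ii) **Tail.** For every $t$ and $\delta\in(0,1)$, $\Pr(\max_i|h_{t,i}|>H_\delta)\le\delta$, where $H_\delta^2=V\bigl(4\mu^2/\lambda+2\nu\log(1/\delta)\bigr)$.

Part (i) holds because opposing a label that is not fit shrinks $\|v\|^2$, which the other updates replenish only at a bounded rate (Appendix A.2).

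**Theorem 2 (Long-run floor).** Let Assumption 1 hold with $\gamma_t=\gamma$ and $\varepsilon P>4V$.

(i) **Explicit bound.** For $\delta\in(0,1)$, put $H=\min\{H_\delta,\,2V/(\varepsilon\delta)\}$ and $\Xi=\log\bigl(1+\frac{JP}{2H}\bigr)$. For every sampler with cap $\kappa$ and every $T$,

$$\overline F_T\ \ge\ (1-\gamma)\Bigl(1-\frac{4V}{\varepsilon P}\Bigr)\frac{\Xi}{J+\Xi}-\delta-\frac{P}{H\gamma T}.$$

(ii) **Asymptotic form.** Suppose that $\varepsilon$ is fixed, $V$ and $\mu^2/\lambda$ stay bounded, $J\ge1$, $\gamma\to0$ and $P\to\infty$. Then $\liminf_T\overline F_T\ge(1-o(1))\Phi$, uniformly over samplers with cap $\kappa$.

*Proof sketch.* Take a function of the memory that is linear up to $H$ and logarithmic beyond. Its slope is chosen so that, while the label is not fit and the memory is at most $H$, every admissible weight raises it by at least $\Xi/J$ per decay time. Decay lowers it at rate about $1$ above $H$, and by Proposition 1(i) only slightly below $H$ while the label is not fit. Gains and losses must balance (Appendix A.3). ∎

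For a kernel model with $\sigma^2=\lambda_{\min}(K)$ we can take any positive $\mu^2\ge\max_iK_{ii}-\sigma^2$. The condition $\varepsilon P>4V$ then reads $\lambda N<\varepsilon\sigma^2/4$ and $J<\varepsilon\sigma^2/(4\mu^2)$. For nearly orthogonal data and weak decay, it allows a wide range of caps.

## 4 Optimal Samplers

### 4.1 Starvation attains the floor

Call a sampler with cap $\kappa$ *starving* if it always gives weight $\kappa$ to every corrupted example. DR-IS-online with smoothing $\xi$ is starving, with $\kappa=1+1/\xi$, when its proxies agree on the rank of every corrupted example and disagree on some clean one. We call this case *idealized* DR-IS-online.

**Proposition 3 (Fit under starvation).** Let Assumption 1 hold with a constant step, and let the sampler be starving. For $0<B\le H$, put $\delta=\overline{\Pr}(h\notin[-H,-B])$, $\Xi'=\log(1+2JP/B)$ and $D=\log\bigl(2(H+\Xi')/B\bigr)$. Then

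$$\overline F_T\le\frac{\Xi'}{J+\Xi'}+\frac{1+D}{J}+2\delta.$$

The term $\delta$ is small when the shared part predicts the true labels with a moderate margin. In the following example this is a consequence of training, under every sampler, when $\nu$ is small (Lemma 9).

**Definition 2 (One-signal example).** Let $y_i^\star$ be the true labels, so that $y_i=-y_i^\star$ exactly on $\mathcal D_{\rm corr}$. There is one shared feature, $\phi(x_i)=\sqrt\lambda\,y_i^\star$, and $\sigma_i=0$ on the clean examples.

This is ridge logistic regression in which the inputs of largest norm are mislabelled. Its objective is strongly convex.

**Theorem 4 (Exact trade-off).** Consider the one-signal example with a constant step and fixed $\varepsilon$. Let $P\to\infty$, $J\ge1$ and $N/J^2\to\infty$. Then

$$\inf_{\text{samplers with cap }\kappa}\ \liminf_{T\to\infty}\overline F_T=(1+o(1))\,\frac{\log(JP)}{J+\log(JP)}.$$

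Every starving sampler has $\limsup_T\overline F_T\le(1+o(1))\Phi$.

In this example, once a score sends every wrong label to the cap, no refinement of the sampler improves even the leading constant.

The benefit also persists at a constant step. Take $\eta\sigma^2=1$ and $N\gg P^2$. Theorem 2(i) with $\kappa=1$ and $\delta=1/P$ shows that uniform SGD has long-run fit $1-o(1)$. A starving sampler with $\kappa=P^2$ has $J=P$ and long-run fit $(2+o(1))\log P/P$. Equal expected updates therefore do not by themselves make the gain a finite-horizon effect.

### 4.2 The final model

Now fix the number of steps $T$, which the sampler may know. Let $\Pi_t=\prod_{s=t}^{T-1}(1-\gamma_s)$ be the decay still to come at step $t$, and suppose $\Pi_0<\frac12$. Let $t_0$ be the first step with $\Pi_{t_0}\ge\frac12$. The *memory length* of the schedule, in epochs, is

$$L=\frac1{N\gamma_{t_0}}.$$

Write $\Lambda=N\gamma_0$ and $E=T/N$. A constant step has $L=1/\Lambda$, so that $L/\kappa=1/J$. The cosine schedule $\gamma_t=\gamma_0\cos^2(\pi t/2T)$ has $L\asymp(E^2/\Lambda)^{1/3}$, with absolute constants (Appendix B.1).

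**Theorem 5 (Floor for the final model).** Let Assumption 1 hold with $\Pi_0<\frac12$, and take any sampler with cap $\kappa$. Suppose that $H>0$ and that $\Pr(|h_{t,i}|>H)\le\delta$ for all $t\le T$ and $i\in\mathcal D_{\rm corr}$. If $P\,g(3H)\ge16H$, then:

(i) **Any cap.** $F_T\ge\frac14\min(1,L/\kappa)-3\delta$.

(ii) **Small cap.** $F_T\ge1-2\exp\bigl(-\frac37\min\bigl\{\frac L\kappa,\frac{P\,g(3H)}{2H}\bigr\}\bigr)-3\delta$.

By Proposition 1(ii), the hypothesis on $h$ always holds with $H=H_\delta$. By (i), a fit of at most $f$, where $f+3\delta<\frac14$, requires $\kappa\ge L/(4f+12\delta)$. Under cosine annealing this grows like $E^{2/3}$. By (ii), if $P$ is large and $\delta$ small, a fixed cap fits almost all wrong labels once $E$ is large. For annealed training in this model, the finite-horizon reading of Horváth et al. is thus correct.

The matching sampler waits. Fix $0<B\le P$ and put $M=P(2+\Lambda\log\kappa)$. Let $t_1$ be the last step with $\Pi_{t_1}\le B/M$, or $0$ if there is none. *Late starvation* samples uniformly before $t_1$ and is starving from $t_1$ on.

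**Proposition 6 (Late starvation).** Under Assumption 1, with a constant or cosine schedule and $\Pi_0<\frac12$, late starvation gives

$$F_T\le\frac L\kappa\Bigl(3+\log\frac MB\Bigr)+\frac1\kappa+\max_{i\in\mathcal D_{\rm corr}}\Pr(h_{T,i}>-B).$$

**Corollary 7 (Optimal order for the final model).** Consider the one-signal example with $P\ge3\cdot10^4$ and a constant or cosine schedule. Suppose that $\Lambda\log(3\kappa)\le1$, $\sum_{t<T}\gamma_t\ge\log(3\kappa)$ and $N\ge24\kappa^2$. Then

$$\tfrac18\min(1,L/\kappa)\ \le\ \inf_{\text{samplers with cap }\kappa}F_T\ \le\ C\min(1,L/\kappa),$$

where $C$ depends only on $\varepsilon$ and $P$. Late starvation achieves the upper bound.

In this setting, take a constant step, fix $\varepsilon$ and $P$ with $\varepsilon P\ge8$, and let $J$ grow. By Theorem 2(i), a sampler that does not depend on $T$ has $\limsup_TF_T=\Omega(\log J/J)$. Late starvation reaches $O(1/J)$. Early starvation is harmful here because it creates large jumps that survive until the end of training.

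## 5 Discussion

**Limitations.** We do not know the optimal fit when the shared noise is so large that $4V\ge\varepsilon P$. Theorem 5 needs $P$ exponentially large in the logit bound, and we have not optimized its constants. Our optimal samplers need the set of wrong labels, or proxies that agree on their ranks. Outside the one-signal example, the upper bounds are conditional on the margin of the shared part.

The private coordinates are given rather than learned. A memory stored in a product of trained weights may behave differently, because gradient noise can trap such weights at a saddle (Chen et al., 2023; Ziyin et al., 2023). The experiments of Horváth et al. also use mini-batches, momentum and ten classes. A heuristic conversion of their hyperparameters gives $L\approx24$ against $\kappa=11$, and their fits of 8–17% lie below the $\frac14$ of Theorem 5. This suggests that their networks do not have strong ready-made coordinates for the wrong labels.

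**Conclusion.** When such coordinates are available, the weight cap limits what any unbiased sampler can achieve. In our example the long-run optimum is (1), and idealized DR-IS-online already attains it. For the final model, starving late removes a logarithm, and no sampler improves on that by more than a constant factor. Going further in this model requires a larger cap, a different schedule or decay, or a biased rule such as pruning.

## A Proofs of the Long-Run Results

We write $x^\pm=\max(\pm x,0)$. Unbiasedness is used in the following form: for numbers $c_i$ determined by the history,

$$\mathbb E_t[\omega_{t,I_t}c_{I_t}]=\frac1N\sum_ic_i.\tag{3}$$

### A.1 A tail bound

**Lemma 8.** Let $Z_t$ be determined by the history at step $t$, with $Z_0=0$ and $Z_{t+1}\le(1-\gamma_t)Z_t+\gamma_t\zeta_t$. If $0\le\gamma_t\zeta_t\le j$ and $\mathbb E_t\zeta_t\le1$, then $\Pr(Z_t>2+jx)\le e^{-x}$ for all $x\ge0$.

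*Proof.* Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E_te^{\gamma_t\zeta_t/j}\le e^{2\gamma_t/j}$. By Jensen's inequality,

$$\log\mathbb Ee^{Z_{t+1}/j}\le(1-\gamma_t)\log\mathbb Ee^{Z_t/j}+2\gamma_t/j.$$

Induction gives $\log\mathbb Ee^{Z_t/j}\le2/j$, and Markov's inequality finishes the proof. ∎

### A.2 Proof of Proposition 1

Let $Y_t=\lambda\|v_t\|^2$, and let $\omega,g,h,\phi$ refer to the example drawn at step $t$. Expanding the update of $v$ gives

$$Y_{t+1}=(1-\gamma_t)^2Y_t+2(1-\gamma_t)\gamma_t\omega gh+\gamma_t\eta_t\omega^2g^2\|\phi\|^2.$$

The last term is at most $\gamma_t\omega V$. Memories are non-negative, so $g\le e^{-h}$ and $gh^+\le1/e$. Since $2/e+V\le\frac74V$ and $2(1-\gamma_t)\ge\frac74$,

$$Y_{t+1}\le(1-\gamma_t)Y_t+\tfrac74\gamma_t\omega\,(V-gh^-).\tag{4}$$

*(i)* Bound $(1-\gamma)Y_t$ by $Y_t$, take expectations using (3), and sum over $t<T$. Since $Y_0=0\le Y_T$,

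$$\frac1{TN}\sum_{t<T}\sum_i\mathbb E\bigl[g(m_{t,i})h_{t,i}^-\bigr]\le V.$$

Keeping only the corrupted examples gives $\overline{\mathbb E}[g(m)h^-]\le V/\varepsilon$. On $\{m\le0\}$ we have $g(m)\ge\frac12$ and $a\le h^-$, which proves (i).

*(ii)* By (4), Lemma 8 applies to $Z_t=Y_t/(2V)$ with $\zeta_t=\omega$ and $j=\gamma_0\kappa$. Hence $Y_t\le V(4+2\gamma_0\kappa\log(1/\delta))$ with probability at least $1-\delta$. Now use $h_{t,i}^2\le\mu^2Y_t/\lambda$ and $\gamma_0\kappa\mu^2/\lambda=\nu$. ∎

### A.3 Proof of Theorem 2

**Step 1: the test function.** Let $\theta=2\Xi/(JP)$, and for $a\ge0$ let

$$\psi(a)=\theta\min(a,H)+\log\max(a/H,1).$$

This function is increasing. Since $\Xi\le JP/(2H)$, we have $\theta H\le1$. Hence $\psi(a)\le a/H$, and $a\psi'(a)\le1$ for $a\ne H$. It follows that

$$\psi(a)-\psi((1-\gamma)a)\le-\log(1-\gamma)\le\frac\gamma{1-\gamma}.\tag{5}$$

For $a\le H$, the left side of (5) equals $\gamma\theta a$. We also have

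$$\psi(a+j)-\psi(a)\ge\theta j\qquad\text{for }a\le H,\ 0\le j\le JP/2.\tag{6}$$

If $a+j\le H$, this is an equality. Otherwise $x=a+j-H$ lies in $(0,JP/2]$, and concavity gives $\log(1+x/H)\ge x\,\Xi/(JP/2)=\theta x$. Adding $\theta(H-a)$ gives (6).

**Step 2: the drift under any weight.** Fix $i\in\mathcal D_{\rm corr}$, drop it from the notation, and let $G_t=\{m_t\le0,\ a_t\le H\}$. Example $i$ is visited with probability $1/(N\omega_t)$. On $G_t$, by (2), a visit adds at least $j=\gamma NP\omega_t/2$ to the decayed memory, and $j\le JP/2$. By (6), the expected gain in $\psi$ is at least

$$\frac{\theta j}{N\omega_t}=\frac{\gamma\theta P}2=\frac{\gamma\Xi}J,$$

whatever the weight. Off $G_t$, a visit cannot lower $\psi$. Subtracting the loss from decay,

$$\mathbb E_t\psi(a_{t+1})-\psi(a_t)\ \ge\ \gamma\Bigl[\Bigl(\frac\Xi J-\theta a_t\Bigr)\mathbf 1_{G_t}-\frac{\mathbf 1_{G_t^c}}{1-\gamma}\Bigr].$$

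**Step 3: averaging.** By (2) and (3), $\mathbb Ea_t\le P$, so $\mathbb E\psi(a_T)\le P/H$. Let $p=\overline{\Pr}(G^c)$. Average Step 2 over $t$ and $i$, and apply Proposition 1(i):

$$\frac P{H\gamma T}\ \ge\ \frac\Xi J(1-p)-\frac\Xi J\cdot\frac{4V}{\varepsilon P}-\frac p{1-\gamma}.$$

The coefficient of $-p$ is $\frac\Xi J+\frac1{1-\gamma}$, which lies between $1$ and $\frac{J+\Xi}{J(1-\gamma)}$. Therefore

$$p\ge(1-\gamma)\Bigl(1-\frac{4V}{\varepsilon P}\Bigr)\frac\Xi{J+\Xi}-\frac P{H\gamma T}.$$

**Step 4: from memory to fit.** We have $p=\overline F_T+\overline{\Pr}(m\le0,\ a>H)$, so it remains to bound the last term by $\delta$. If $H=H_\delta$, the event implies $|h|>H_\delta$, and Proposition 1(ii) applies. If $H=2V/(\varepsilon\delta)$, use Markov's inequality with Proposition 1(i). This proves (i).

For (ii), take $\delta=1/(JP)$. Then $H=O(\sqrt{\log(JP)})$, so $\Xi\ge(1-o(1))\log(JP)$ and $\Xi/(J+\Xi)\ge(1-o(1))\Phi$. Once $\log(JP)\ge1$ we have $\Phi\ge1/(2J)$, so $\delta=o(\Phi)$. ∎

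### A.4 Proof of Proposition 3

Put $A=H+\Xi'$, $\chi(a)=\log\max(2a/B,1)$ and $\chi_A(a)=\chi(\min(a,A))$. At each step a given corrupted example is visited with probability $1/(N\kappa)=\gamma/J$, and a visit adds $j=JP\,g(m)$ to its memory. Both test functions start at zero and stay non-negative. For each of them, the expected total loss from decay is therefore at most the expected total gain from visits.

Decay lowers $\chi_A$ by at least $\gamma$ when $B<a\le A$, and a visit raises it by at most $\chi(A)=D$. Hence

$$\overline{\Pr}(B<a\le A)\le D/J.$$

Decay lowers $\chi$ by at least $\gamma$ when $a>B$, and a visit raises it by at most $\log(1+2j/B)\le\Xi'$. If $a>A$ and $h\ge-H$, then $g(m)\le e^{-\Xi'}\le B/(2JP)$, so the gain is at most $\log2<1$. With $p=\overline{\Pr}(a>B)$, we obtain

$$Jp\le\Xi'\bigl(\overline{\Pr}(a\le A)+\delta\bigr)+1\le\Xi'\bigl(1-p+D/J+\delta\bigr)+1.$$

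Thus $p\le\Xi'/(J+\Xi')+(1+D)/J+\delta$. Finally, $m>0$ requires $a>B$ or $h>-B$, so $\overline F_T\le p+\delta$. ∎

### A.5 Proof of Theorem 4

In the one-signal example, $\mu^2=\lambda$ and $\nu=\gamma_0\kappa=J/N$. Let $z_t=\sqrt\lambda\,v_t$. Clean examples have margin $z_t$, and corrupted examples have $h_{t,i}=-z_t$.

**Lemma 9 (The signal is learned).** Let $\nu\le1$, $B=(1-2\varepsilon)/5$ and $\Gamma_t=\sum_{s<t}\gamma_s$. For every schedule in Assumption 1 and every sampler with cap $\kappa$,

$$\Pr(z_t<B)\le4e^{-\Gamma_t}+\nu/B^2,\qquad\Pr(|z_t|>\sqrt5)\le\nu.$$

*Proof.* The second bound is Proposition 1(ii) with $V=1$ and $\delta=e^{-1/(2\nu)}\le\nu$.

For the first, $z_{t+1}=(1-\gamma_t)z_t\pm\gamma_t\omega g$, with the plus sign when the drawn example is clean. A corrupted example has $g(m)\le g(-z_t)=1-g(z_t)$. By (3),

$$\mathbb E_tz_{t+1}\ge S_t(z_t),\qquad S_t(z)=(1-\gamma_t)z+\gamma_t(g(z)-\varepsilon).$$

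Every $S_t$ fixes the solution $z^*>0$ of $z=g(z)-\varepsilon$. Since $g(z)\ge\frac12-\frac z4$ for $z\ge0$, we have $z^*\ge2B$. Also $0\le S_t'\le1-\gamma_t$. Writing $d_t=(z^*-z_t)^+$, we get

$$d_{t+1}\le\bigl|(1-\gamma_t)d_t-(z_{t+1}-\mathbb E_tz_{t+1})\bigr|.$$

The conditional variance of $z_{t+1}$ is at most $\gamma_t^2\,\mathbb E_t\omega^2\le\gamma_t^2\kappa\le\gamma_t\nu$. Hence $\mathbb Ed_{t+1}^2\le(1-\gamma_t)\mathbb Ed_t^2+\gamma_t\nu$, and so $\mathbb Ed_t^2\le(z^*)^2e^{-\Gamma_t}+\nu$. The event $z_t<B$ implies $d_t>z^*/2$, and Markov's inequality gives the bound. ∎

Under the hypotheses of Theorem 4, $\gamma\le\nu=J/N\to0$. So eventually $V=1$, and Theorem 2(ii) gives the lower bound.

Starving samplers exist: give every clean example the weight $(1-\varepsilon)/(1-\varepsilon/\kappa)\le1$. For any starving sampler, apply Proposition 3 with $B$ from Lemma 9 and $H=\sqrt5$. Then

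$$\limsup_T\delta\le\frac{2J}{NB^2}=o(1/J)=o(\Phi).$$

Moreover $\Xi'=\log(JP)+O(1)$, so $\Xi'/(J+\Xi')=(1+o(1))\Phi$. Since $D=O(\log\log(JP))$, the remaining term satisfies

$$\frac{1+D}{J\Phi}=(1+D)\Bigl(\frac1{\log(JP)}+\frac1J\Bigr)\to0$$

when $J\ge\sqrt{\log(JP)}$. For smaller $J$ we have $\Phi\to1$, and $\overline F_T\le1$ suffices. ∎

## B Proofs for the Final Model

### B.1 The memory length

Let $p_t=\gamma_t\Pi_{t+1}=\Pi_{t+1}-\Pi_t$. Since $\Pi_{t_0-1}<\frac12$ and $\gamma_t\le\frac18$, we have $\frac12\le\Pi_{t_0}\le\frac47$. Therefore

$$\tfrac37\le\sum_{t=t_0}^{T-1}p_t\le\sum_{t=t_0}^{T-1}\gamma_t\le\log2,\qquad p_t\le\frac1{NL}\quad(t\ge t_0).\tag{7}$$

Let $n=T-t_0$. For a constant or cosine schedule and $1\le k\le n$, we have $(k/n)^2\gamma_{t_0}\le\gamma_{T-k}\le\gamma_{t_0}$. In the cosine case this follows from $\gamma_{T-k}=\gamma_0\sin^2(\pi k/2T)$ and concavity of the sine. Summing over $k$ and using (7),

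$$\tfrac37\le n\gamma_{t_0}\le3\log2.\tag{8}$$

For the cosine schedule we also have $\gamma_{t_0}\asymp\gamma_0n^2/T^2$. With (8) this gives $\gamma_{t_0}^3\asymp\gamma_0/T^2$, that is, $L\asymp(E^2/\Lambda)^{1/3}$.

### B.2 Proof of Theorem 5

Fix $i\in\mathcal D_{\rm corr}$ and put $g_0=g(3H)$. Let $X_t=\Pi_ta_t$ be the part of the current memory that survives to step $T$. By (2), $X_t$ changes only when $i$ is visited, and then increases by $p_tNP\omega_tg(m_t)$. Also $X_T=a_T$.

For $c\ge\max(\kappa Pg_0/L,\,2H)$ and $t\ge t_0$, define

$$\psi(x)=(1-x/c)\,\mathbf 1[x\le H],\qquad r_t=p_tPg_0/c.$$

On $x\ge0$, the function $\psi$ is non-increasing with values in $[0,1]$. By (7), $r_t\le1/(N\kappa)$.

**Step 1: every weight lowers $\psi$.** We claim that $\mathbb E_t\psi(X_{t+1})\le(1-r_t)\psi(X_t)$ whenever $t\ge t_0$ and $h_t\le H$. If $X_t>H$, both sides vanish. Otherwise $a_t\le2H$, so $g(m_t)\ge g_0$. There are two cases.

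- If a visit would keep $X$ at most $H$, the expected decrease of $\psi$ is $p_tPg(m_t)/c\ge r_t$.
- If a visit would take $X$ above $H$, the expected decrease is $\psi(X_t)/(N\omega_t)\ge r_t\psi(X_t)$.

Since $\psi\le1$, the claim holds in both cases.

**Step 2: iteration.** The sequence $\psi(X_t)$ never increases, and $\Pr(h_t>H)\le\delta$. Hence

$$\mathbb E\psi(X_{t+1})\le(1-r_t)\,\mathbb E\psi(X_t)+r_t\delta.$$

By (7), $\mathbb E\psi(X_T)\le e^{-3Pg_0/(7c)}+\delta$. We have $\psi\ge1-H/c$ on $[0,H]$, and the label is fit if $a_T>H$ and $h_T\ge-H$. Therefore

$$F_T\ge1-\frac{e^{-3Pg_0/(7c)}+\delta}{1-H/c}-\delta.\tag{9}$$

**Step 3: the choice of $c$.** For (i), put $s=\min(1,L/\kappa)$ and $c=Pg_0/s$. This value is admissible, and $H/c\le s/16$. Since $e^{-3s/7}\le1-s/3$ on $[0,1]$, (9) gives

$$F_T\ge\frac s3-\frac s{16}-3\delta\ge\frac s4-3\delta.$$

For (ii), take $c=\max(\kappa Pg_0/L,\,2H)$ in (9) and use $1-H/c\ge\frac12$. ∎

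### B.3 Proof of Proposition 6

Fix $i\in\mathcal D_{\rm corr}$. Before $t_1$ all weights equal $1$. Lemma 8 then applies to $Z_t=a_t/P$, with $\zeta_t=Ng(m_t)\mathbf 1[I_t=i]$ and $j=\Lambda$, and gives $\Pr(a_{t_1}>M)\le1/\kappa$. So $\Pi_{t_1}a_{t_1}\le B$ with probability at least $1-1/\kappa$. This also holds if $t_1=0$, because $a_0=0$.

If in addition $i$ is not visited from $t_1$ on, then $a_T\le B$. A union bound over the remaining steps gives

$$\Pr(m_T>0)\le\frac{T-t_1}{N\kappa}+\frac1\kappa+\Pr(h_T>-B).$$

If $t_1<t_0$, then $B/M<\Pi_{t_1+1}\le\exp(-\gamma_{t_0}(t_0-t_1-1))$, because the schedule is non-increasing. So in all cases $t_0-t_1\le1+\log(M/B)/\gamma_{t_0}$. Together with (8) and $\gamma_{t_0}\le\frac18$, this gives $T-t_1\le NL\,(3+\log(M/B))$. ∎

### B.4 Proof of Corollary 7

The hypotheses give $\Pi_0\le e^{-\Gamma_T}\le\frac13$, $L\ge1/\Lambda\ge1$ and $\nu=\Lambda\kappa/N\le1/(24\kappa)$. Put $s=\min(1,L/\kappa)$, so that $s\ge1/\kappa$.

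By Lemma 9, the hypothesis on $h$ in Theorem 5 holds with $H=\sqrt5$ and $\delta=\nu$. The hypothesis on $P$ holds because $16\sqrt5\,(1+e^{3\sqrt5})<3\cdot10^4$. Every sampler therefore has $F_T\ge s/4-3\nu\ge s/8$.

For the upper bound, apply Proposition 6 with $B=(1-2\varepsilon)/5$, and note that $M\le3P$. By Lemma 9,

$$F_T\le\frac L\kappa\Bigl(3+\log\frac{3P}B\Bigr)+\frac1\kappa+\frac4{3\kappa}+\frac1{24B^2\kappa}.$$

Since $L\ge1$ and $F_T\le1$, it follows that $F_T\le Cs$, with $C$ depending only on $\varepsilon$ and $P$. ∎
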